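# Minimax Regret of Online Energy Saving With Unknown QoS Thresholds and Noiseless Feedback

Claude

*Autonomous unpublished manuscript*

***Abstract*— Ayala-Romero, Alcaraz, Zanella and Zorzi model energy saving in heterogeneous networks (HetNets) as a contextual bandit in which each control meets the Quality of Service (QoS) requirement only up to an unknown traffic threshold. They study the time needed to find all thresholds. We ask how much regret the learning must cost. We consider $K$ controls and a safe default, costs that are nondecreasing in the traffic and observed without noise, and i.i.d. traffic with a known continuous distribution. The default costs at most 1 per stage, and every control costs at most $A\ge2$. For a horizon $T\ge eAK$, let $\ell=\ln(T/(AK))$ and $q^*=\min\{A\ell,\sqrt{AK}\}$. We prove that the minimax regret is $\Theta(AK(1+\ell/\ln q^*))$, and that it equals $(1+o(1))AK\ell/\ln q^*$ when $q^*$ and $\ell/\ln q^*$ tend to infinity. Both bounds are attained by a simple rule that declines most opportunities to explore. In the same limit, every strategy that explores whenever it can loses a factor of order at least $\ln q^*$.**

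***Index Terms*— Online learning, contextual bandits, minimax regret, threshold search, green networks.**

## I. Introduction

Switching off small cells saves energy in a HetNet, but each configuration can carry only so much traffic before the QoS fails. Ayala-Romero *et al.* [1] turn this observation into a learning problem. At each stage a controller sees the traffic intensity, which it cannot choose, and applies one control. Every control has an unknown energy curve and an unknown traffic threshold. Their algorithm, BRETS, keeps an *uncertainty region* around each threshold and shrinks it by trying the control when the traffic falls inside.

The analysis in [1] concerns the time until these regions vanish, under strategies that explore whenever they can. The stated objective, however, is the regret, which adds wasted energy to a large penalty for QoS violations. That quantity is only simulated. How small can it be, and should a controller that minimizes it explore whenever it can?

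For a fixed penalty, learning one threshold costs regret of order $\ln T$, so one might expect $K$ thresholds to cost $K\ln T$. They cost less, for two reasons. First, if a control is tried only in the lowest $1/q$ of its uncertainty region, each violation shrinks the region by a factor $q$. Second, waiting for such traffic wastes energy, but the controls can share this waste. With a suitable rule it grows as $qK+q^2\ln T$, with no term proportional to $K\ln T$. A controller with more controls can therefore afford to be more cautious with each one.

For monotone noiseless costs and i.i.d. traffic of known continuous distribution, this paper provides:

- An algorithm, *Cautious Threshold Search* (CTS), that learns the energy curves and thresholds together, with no smoothness assumption.
- Two lower bounds, which hold even when the energies are known constants.
- The minimax regret up to universal constants for all $K\ge1$, $A\ge2$ and $T\ge eAK$, and its leading constant in the limit stated in the abstract. The formula changes at $K=A\ell^2$.

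Section II reviews earlier results and Section III fixes the model. Section IV defines CTS, and Section V proves its optimality. Section VI compares it with the strategies of [1], and Section VII concludes.

## II. Related Work

The problem comes from [1] and its precursor [2]. To our knowledge, its minimax regret has not been determined. Table I lists the closest theoretical results.

TABLE I. RELATED LEARNING PROBLEMS

| Work | Unknown object | Test point set by | Feedback | Guarantee |
|---|---|---|---|---|
| [1], analysis | many thresholds | i.i.d. traffic | exact | convergence time |
| [3] | monotone curves | i.i.d. context | noisy | polynomial regret |
| [6], [7] | one classifier | adversary | exact, one-sided | mistake bounds |
| [8], [9] | one threshold | learner | exact | search cost or regret |
| **This paper** | many monotone curves | i.i.d. traffic | exact | minimax regret |

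Chatterjee and Sen [3] find minimax rates for contextual bandits with monotone means and noisy rewards. Recent algorithms for general constrained contextual bandits [4], [5] use regression oracles and give bounds of order at least $\sqrt T$. These works tolerate noise, which we do not. Their polynomial bounds do not resolve the logarithmic quantities studied here.

Learning a label only by risking a loss is the apple tasting model of Helmbold *et al.* [6]. Raman *et al.* [7] classify its rates for adversarial inputs. Thresholds on a continuum then force linearly many mistakes, so some assumption on the traffic is necessary.

The idea of approaching a threshold in small steps from its cheap side appears in bandwidth probing [8] and posted pricing [9], where the learner chooses the test point. Accepting a random value only in a short window above the previous one also appears in the online selection of increasing subsequences [10]. CTS borrows both ideas. What it adds is a way of coupling the windows of different controls.

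Our additive bound resembles the result of Gao *et al.* [11] that the maximum of $K$ numbers from a universe of size $n$ can be found with $\Theta(K+\log n)$ freely chosen unary queries. Its proof uses the pipelining effect known from queues in series [12]. Our first lower bound applies the usual hidden-arm argument [13] at many traffic scales.

## III. System Description and Problem Formulation

### A. System Model

*1) Traffic:* The traffic intensities are i.i.d. with a known continuous distribution. We replace each intensity by its quantile, so the traffic values $x_1,\dots,x_T$ are uniform on $(0,1)$.

*2) Controls:* The controls are $u\in\{0,1,\dots,K\}$, with $K\ge1$. Control $u$ has an unknown nondecreasing cost function $f_u:[0,1]\to[0,A]$, where $A\ge2$. This is the per-stage cost of [1], namely energy plus QoS penalty, taken as a function of the traffic alone. It is nondecreasing whenever more traffic neither reduces consumption nor improves the QoS. Control 0 is a safe default, known to satisfy $f_0\le1$. Thus $A$ measures the worst penalty relative to the energy at stake.

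*3) Feedback:* At stage $t$ the controller sees $x_t$, selects $u_t$, and observes $f_{u_t}(x_t)$ exactly.

A *threshold instance* is the special case in which $f_0\equiv c_0$ and, for $u\ge1$,

$$f_u(x)=\begin{cases}c_u,&x\le\theta_u,\\ A,&x>\theta_u.\end{cases}$$

Here the energies $c_u\in[0,1]$ are known and only the thresholds $\theta_u$ are hidden.

### B. Regret

Let $f^*=\min_u f_u$. The regret of a possibly randomized policy is

$$E\sum_{t=1}^T\big(f_{u_t}(x_t)-f^*(x_t)\big).$$

The minimax regret $R^*$ is the infimum over policies of its supremum over instances. Throughout, $T\ge eAK$ and

$$\ell=\ln\frac{T}{AK}\ge1,\qquad q^*=\min\{A\ell,\sqrt{AK}\}\ge\sqrt2. \tag{1}$$

## IV. Proposed Scheme

### A. Information Kept by the Controller

A *sample* of $u$ is a traffic value at which $u$ has been used. By monotonicity, a sample bounds $f_u$ from above at lower traffic and from below at higher traffic.

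The upper bounds are pooled across controls. Let $g(x)$ be the minimum of 1 and all costs observed at samples not below $x$. The control responsible for this minimum, or the default if the minimum is 1, costs at most $g(x)$ at $x$. We call it the *certified control*.

For $0\le c<1$, let $L(c)$ be the largest sample of any control with observed cost at most $c$, or 0 if there is none. Set $L(c)=1$ for $c\ge1$. For $x\in(0,1)$,

$$g(x)\le c\iff x\le L(c). \tag{2}$$

The lower bounds are kept separately for each control:

- $a_u(x)$ is the largest sample of $u$ below $x$, and $m_u(x)$ is its cost. Both are 0 if there is no such sample.
- $b_u(x)$ is the smallest sample of $u$ not below $x$, or 1 if there is none.
- $r_u(x)=L(m_u(x))$ is the *reference point*.

These quantities are constant on the *gap* $(a_u(x),b_u(x)]$. Within that gap, $u$ cannot beat the certified control until the traffic exceeds $r_u(x)$. A success of one control can therefore advance the reference points of the others.

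We always have $r_u(x)\ge a_u(x)$. As samples accumulate, $L(c)$, $m_u(x)$ and $r_u(x)$ never decrease, and $b_u(x)$ never increases.

### B. Algorithm Operation

CTS has a caution factor $q\ge4$ and a resolution $\varepsilon=AK/T=e^{-\ell}$. When $b_u(x)>r_u(x)$, let $W_u(x)$ be the largest integer power of two not exceeding $(b_u(x)-r_u(x))/q$. Control $u$ is *eligible* at $x$ if

$$b_u(x)-r_u(x)>\varepsilon\quad\text{and}\quad r_u(x)<x\le r_u(x)+W_u(x). \tag{3}$$

**Algorithm 1: Cautious Threshold Search**

For $t=1,\dots,T$:

1. Observe $x_t$.
2. *Exploration.* If some control is eligible at $x_t$, select an eligible control with the smallest $m_u(x_t)$.
3. *Exploitation.* Otherwise, select the certified control.
4. Record the new sample and its cost.

Ties are broken arbitrarily. A subscript $t$ on $g$ or $L$ refers to the start of stage $t$.

## V. Algorithm Analysis

The regret at stage $t$ is at most

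$$\big(f_{u_t}(x_t)-g_t(x_t)\big)_+ +\big(g_t(x_t)-f^*(x_t)\big). \tag{4}$$

The first term is the damage done by a failed trial. The second is the saving that has not yet been discovered. We bound both, and then show that no policy balances them better.

### A. Upper Bounds

*Lemma 1:* Fix a control $u$ and a level $c\ge0$. For every traffic sequence, CTS has at most $1+\ell/\ln q$ stages with $u_t=u$ and $g_t(x_t)\le c<f_u(x_t)$.

*Proof:* Given in Appendix A.

In particular, on a threshold instance each control violates the QoS at most $1+\ell/\ln q$ times.

*Lemma 2:* For a universal constant $C$, CTS satisfies

$$E\sum_{t=1}^T\big(g_t(x_t)-f^*(x_t)\big)\le C(qK+q^2\ell)+4AK.$$

*Proof:* Given in Appendix B.

Integrate Lemma 1 over $c\in[0,A]$ for $u\ge1$, and over $c\in[0,1]$ for $u=0$. Together with (4) and Lemma 2, this bounds the regret of CTS by

$$(AK+1)\Big(1+\frac{\ell}{\ln q}\Big)+C(qK+q^2\ell)+4AK. \tag{5}$$

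### B. Lower Bounds

Fix any policy, let $R$ be its worst-case regret over threshold instances, and let $0<\eta\le1/4$.

The first obstacle is that one of many apparently useless controls might work at very low traffic. Nearly all controls must then be retried each time sufficiently low traffic has become available. This accounts for the term $qK$ in (5).

*Lemma 3:* Let $S=(R+\eta)/\eta^2$. If $S\le T$, then $S/(\eta K)\ge3$ and

$$R\ge(1-3\eta)AK\max\Big\{1,\frac{\ln(T/S)}{\ln(S/(\eta K))}\Big\}.$$

*Proof:* Given in Appendix C.

The second obstacle is a ladder of controls, each slightly more expensive than the previous one and able to carry more traffic. Every threshold then matters. This accounts for the term $q^2\ell$.

*Lemma 4:* We have $R>0$ and

$$R\ge(1-2\eta)AK\,\frac{\ln\big(\eta T/(4KR)\big)}{\ln\big(2e\sqrt{AK}/\eta\big)}.$$

*Proof:* Given in Appendix D.

### C. Minimax Regret

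***Theorem 1:*** In the model of Section III, with $K\ge1$, $A\ge2$ and $T\ge eAK$:

(a) With universal implied constants,
$$R^*=\Theta\Big(AK\Big(1+\frac{\ell}{\ln q^*}\Big)\Big).$$

(b) Along any sequence of parameters with $q^*\to\infty$ and $\ell/\ln q^*\to\infty$,
$$R^*=(1+o(1))\,\frac{AK\ell}{\ln\min\{A\ell,\sqrt{AK}\}}.$$

CTS with $q=\max\{4,\ q^*/(1+\ln q^*)^2\}$ attains both bounds. Both also hold when the supremum is restricted to threshold instances.

*Proof:* By (1), $q^*K\le AK\ell$ and $(q^*)^2\ell\le AK\ell$. The chosen $q$ is at most $6q^*/(1+\ln q^*)^2$, so

$$qK+q^2\ell=O\big(AK\ell/(1+\ln q^*)^2\big).$$

Also, $\ln q$ is at least a constant times $\ln q^*$, and $\ln q\sim\ln q^*$ as $q^*\to\infty$. Since $q^*\to\infty$ implies $AK\to\infty$, (5) gives both upper bounds.

For the lower bounds we may assume $R\le AK\ell$, since otherwise both are immediate. Then $S\le2AK\ell/\eta^2$, and Lemmas 3 and 4 give

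$$R\ge(1-3\eta)AK\,\frac{\ell-\ln(2\ell/\eta^2)}{\ln(2A\ell/\eta^3)},\qquad R\ge(1-2\eta)AK\,\frac{\ell-\ln(4K\ell/\eta)}{\ln(2e\sqrt{AK}/\eta)}.$$

The hypothesis $S\le T$ holds whenever the first numerator is positive. Use the first inequality if $q^*=A\ell$. Otherwise use the second, noting that $\ln K\le2\ln q^*$ in that case. Either way,

$$R\ge(1-3\eta)AK\,\frac{\ell-\ln\ell-2\ln q^*-C_\eta}{\ln q^*+C_\eta}, \tag{6}$$

where $C_\eta$ depends only on $\eta$. Passing to the limit and then letting $\eta\to0$ proves (b).

For (a), take $\eta=1/4$. If $\ell/\ln q^*$ exceeds a sufficiently large constant, (6) suffices. Otherwise we only need $R=\Omega(AK)$. If $S\le T$, Lemma 3 gives $R\ge AK/4$. If $S=16R+4>T$, then $T\ge6$ gives $R>T/48\ge AK/48$. □

For fixed $A$ and $K,\ell\to\infty$, the theorem reads

$$R^*\sim\begin{cases}2AK\ell/\ln K,&K\le A\ell^2,\\[2pt] AK\ell/\ln\ell,&K\ge A\ell^2.\end{cases}$$

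At a given $\ell$, the leading term of the regret per control thus falls as controls are added, and levels off at $K=A\ell^2$. Moreover, in the limit of part (b), learning arbitrary monotone energy curves adds nothing to the leading term.

## VI. Comparison With Benchmark Strategies

The comparisons below are analytical. A strategy is *appropriate* in the sense of [1] if it selects a control whose uncertainty region contains the current traffic whenever such a control exists. We take the default to be known feasible.

*Proposition 1:* On the threshold instance with $c_0=1$ and $c_u=\theta_u=0$ for $u\ge1$, every appropriate strategy has regret at least $(A-1)K\ln(T/K)$.

*Proof:* The region of $u$ is $(0,h_u)$, where $h_u$ is its lowest sample, or 1 if it has none. A violation occurs whenever $x_t<\max_u h_u$. For $t\le K$ this maximum is 1. For $t>K$ it is at least the $K$th smallest of $x_1,\dots,x_{t-1}$, whose mean is $K/t$. The expected number of violations is therefore at least $\sum_t\min\{1,K/t\}\ge K\ln(T/K)$. □

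In the limit of Theorem 1(b), this exceeds $R^*$ by a factor of order at least $\ln q^*$. The proposition also covers the optimistic rule, which selects the cheapest control not yet known to fail.

BRETS departs from these strategies by exploring with probability $\varepsilon_0/t$ once its budget $B$ is spent. For continuous traffic, this is too little exploration.

*Proposition 2:* Fix $B$ and $\varepsilon_0>0$. On the threshold instance $K=1$, $c_0=1$, $c_1=0$, $\theta_1=1/2$, Algorithm 1 of [1] has regret $\Omega(T/\ln T)$.

*Proof:* Call a stage *flagged* if its exploration coin succeeds. In unflagged stages, the lower end of the region of control 1 can rise only during initialization, while the budget lasts, or while one end of the region still has its initial value. Almost surely this happens finitely often, so the values reached in this way have a maximum $\xi<1/2$ (take $\xi=0$ if there are none).

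Let $\nu=1/(4\varepsilon_0(1+\ln T))$ and $J=(1/2-\nu,1/2]$. The probability that a flagged stage up to $T$ has traffic in $J$ is at most $1/4$. For large $T$, also $P(\xi\in J)\le1/4$. Hence, with probability at least $1/2$, control 1 is never used in $J$ up to stage $T$. With probability tending to one, $J$ receives at least $\nu T/2$ traffic values. On both events, each of these values contributes regret 1. □

## VII. Conclusion

For monotone noiseless costs and i.i.d. traffic of known continuous distribution, we determined the minimax regret of the constrained contextual bandit of [1] up to universal constants. We also found its leading constant when $q^*$ and $\ell/\ln q^*$ diverge. The optimal rule tries a control only slightly above the traffic at which its best possible cost is already certified.

The results do not cover noisy measurements, switching costs or an unknown traffic distribution. The leading constant for bounded $q^*$ remains open. The constant in Lemma 2 is large, so the gain at practical horizons would have to be measured by simulation.

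## Appendix A: Proof of Lemma 1

Let $\alpha_u$ be the largest sample of $u$ with cost at most $c$, and let $\mu_u$ be that cost. Both are 0 if there is no such sample. Let $\beta_u$ be the smallest sample of $u$ with cost above $c$, or 1 if there is none. Put $y_u=L(\mu_u)$. Over time $y_u$ never decreases and $\beta_u$ never increases.

Consider a stage counted by the lemma, with traffic $x$. The certified control costs at most $g(x)$, so $u$ was selected as an eligible control. By (2) and (3), $L(m_u(x))<x\le L(c)$, and hence $m_u(x)<c$. Since $f_u(x)>c$, it follows that

$$a_u(x)=\alpha_u,\qquad b_u(x)=\beta_u,\qquad r_u(x)=y_u.$$

Eligibility gives $\beta_u-y_u>\varepsilon$ and $x-y_u\le(\beta_u-y_u)/q$. After the stage $\beta_u=x$, so $\beta_u-y_u$ is at most $1/q$ of its previous value.

Just before the $n$th such stage we therefore have $e^{-\ell}<\beta_u-y_u\le q^{-(n-1)}$. □

## Appendix B: Proof of Lemma 2

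*Step 1: Reduction to one cost level.* For $c\in[0,1)$ define

$$\vartheta_v=\sup\{x:f_v(x)\le c\},\quad M=\max_v\vartheta_v,\quad \Delta_v=M-\vartheta_v,\quad \delta_t=M-L_t(c)\ge0,$$

with $\sup\emptyset=0$. By (2), the event $f^*(x_t)\le c<g_t(x_t)$ has conditional probability at most $\delta_t$ given the past. Integrating its indicator over $c$ gives $g_t(x_t)-f^*(x_t)$. Stages with $\delta_t\le4\varepsilon$ contribute at most $4\varepsilon T=4AK$. It therefore suffices to prove, for each fixed $c$, that

$$E\sum_{t:\,\delta_t>4\varepsilon}\delta_t\le C(qK+q^2\ell). \tag{7}$$

We use $\alpha_v,\beta_v,y_v$ from Appendix A. They satisfy $\alpha_v\le y_v\le L(c)$ and $\vartheta_v\le\beta_v$, and $v$ has no sample in $(\alpha_v,\beta_v)$.

*Step 2: Episodes.* Let $D_i=(7/8)^i$ for $i\ge0$. At a stage with $\delta_t>4\varepsilon$, define $i$ by $D_{i+1}<\delta_t\le D_i$. Call $v$ *good* if $\Delta_v\le D_i/4$. At least one control is good. Let $Y$ be the largest $y_v$ among good controls.

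Since $M-Y\ge\delta_t$, there is a $k\le i$ with $D_{k+1}<M-Y\le D_k$. The stages with given $(i,k)$ form the *episode* $\mathcal E_{ik}$. Membership is determined by the past. Each episode is an interval of time, because $\delta_t$ never increases and $Y$ never decreases while $i$ is fixed.

Fix an episode and write $D=D_k$. Divide the controls that are not good into two classes:

- *Competitors*, with $D_i/4<\Delta_v\le D$. Their number is $n_{ik}$.
- *Strays*, with $\Delta_v>D$.

Let $W$ be the power of two in $(D/(4q),D/(2q)]$, and let $n=\lceil D/(2W)\rceil\le2q+1$. Put $p_j=M-D+jW/4$. For $1\le j\le n$ define

$$I_j=[p_{j-1},p_j),\qquad Z_j=\big(p_j+\tfrac W2,\ p_j+\tfrac{3W}4\big],\qquad z=p_n+\tfrac{3W}4.$$

The cells $I_j$ cover the possible values of $Y$. The intervals $Z_j$ are disjoint and have length $W/4$. Since $W\le D/8$,

$$z\le M-D+D/8+W\le M-3D/4. \tag{8}$$

Call $r_v(z)$ the *location* of $v$. Call $v$ *active* if $m_v(z)\le c$ and $b_v(z)-r_v(z)\ge qW$. Locations never decrease, and an inactive control stays inactive.

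During the episode, every good control satisfies $\alpha_v\le y_v\le Y<z<\vartheta_v\le\beta_v$. Its location is therefore $y_v$. It is active, because $m_v(z)\le c$ and $\beta_v-y_v\ge5D/8\ge qW$.

*Step 3: Effect of a stage.* Suppose that an active control $w$ is located in $I_j$ and that the traffic is $x\in Z_j$.

Then $r_w(z)<x\le z$, so $x$ and $z$ lie in the same gap of $w$. Activity gives $W_w(x)\ge W$ and $b_w(x)-r_w(x)>D/4>\varepsilon$. Also $x-r_w(x)\le W$. Thus $w$ is eligible.

The selected control $v$ is therefore eligible and has $m_v(x)\le m_w(x)\le c$. Since $L$ is nondecreasing, $r_v(x)\le r_w(x)<p_j$. Its eligibility forces $W_v(x)>W/2$. Both $W_v(x)$ and $W$ are powers of two, so $W_v(x)\ge W$. Consequently,

$$b_v(x)-x\ge(q-1)W_v(x)\ge(q-1)W. \tag{9}$$

Because $z-x<nW/4\le(q-1)W$, the points $x$ and $z$ also lie in the same gap of $v$. Hence $v$ is active and located to the left of $p_j$ before the stage. Afterwards its location is at least $x>p_j$, apart from the null event $x=z$.

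If $v$ is good, then $x<\vartheta_v$, so $f_v(x)\le c$ and $Y$ also moves beyond $p_j$.

*Step 4: Length of an episode.* Let $I_{j_0}$ be the cell containing $Y$, and let $N_j$ count the active competitors located to the left of $p_j$. Define

$$\Phi=\sum_{j=j_0}^n2^{N_j-j}.$$

During the episode $\Phi$ never increases, and $2^{-n}\le\Phi\le2^{n_{ik}}$.

Call $j$ *busy* if $j=j_0$, or if $j>j_0$ and $N_j>N_{j-1}$. Every busy cell contains the location of an active control. Every other term of $\Phi$ is half the preceding term, so the busy terms sum to at least $\Phi/2$.

Set $\omega_t=2^{N_j-j}/\Phi$ if $x_t\in Z_j$ for a busy $j$, and $\omega_t=0$ otherwise. These intervals $Z_j$ lie in $(Y,z]\subset(0,1)$, so

$$E[\omega_t\mid\text{past}]\ge W/8>D/(32q). \tag{10}$$

When $\omega_t>0$, Step 3 applies. If a competitor is selected, the $j$th term of $\Phi$ is at least halved. If a good control is selected, that term disappears. In either case $\ln\Phi$ falls by at least $\omega_t/2$, unless this is the last stage of the episode.

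Call the remaining stages with $\omega_t>0$ *stray stages*, and let $X_{ik}$ be their number. Since $\omega_t\le1$,

$$\sum_{t\in\mathcal E_{ik}}\omega_t\le2(n_{ik}+n)+1+X_{ik}.$$

Combining this with (10) and $\delta_t\le D_i$ gives

$$E\sum_{t\in\mathcal E_{ik}}\delta_t\le32q\,\frac{D_i}{D_k}\big(4q+3+2n_{ik}+E X_{ik}\big). \tag{11}$$

*Step 5: Summation.* We sum the three contributions in (11) separately.

1) At most $9\ell$ indices $i$ have $D_i>4\varepsilon$, and $\sum_{k\le i}D_i/D_k\le8$. Hence $\sum_{i,k}D_i/D_k\le72\ell$.

2) A control $v$ is a competitor only if $D_i<4\Delta_v$ and $D_k\ge\Delta_v>0$. Over these pairs, $\sum D_i/D_k\le(32\Delta_v)(8/\Delta_v)=256$.

3) Fix $v$ and list its stray stages, over all episodes, in time order. Let $d_1,d_2,\dots$ be the corresponding values of $M-x$. By (8), each lies in $[3D_k/4,D_k]$ for its own $k$.

At a stray stage $x>M-D_k>\vartheta_v$, so the observed cost exceeds $c$. But $m_v(x)\le c$ before that stage, so all earlier stray samples of $v$ are at least $b_v(x)$. By (9),

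$$d_h-d_{h-1}\ge(q-1)W>3D_k/16\ge3d_h/16.$$

Thus $d_1/d_h\le(13/16)^{h-1}$. Furthermore, $D_i$ never increases with time and is at most $4d_1/3$ at the first stray stage. The sum of $D_i/D_k$ over the stray stages of $v$ is therefore at most $\frac43\cdot\frac{16}3<8$.

Altogether, the left side of (7) is at most $32q\,[\,72(4q+3)\ell+520(K+1)\,]$, which proves (7). □

## Appendix C: Proof of Lemma 3

Take $c_0=\eta$ and $c_u=0$ for $u\ge1$. In the *null instance* all thresholds are 0. In the alternative $(u,z)$, where $0<z\le1$, we change $\theta_u$ to $z$.

Let $\tau$ be the first stage at which $u$ is selected with traffic at most $z$, or $\infty$ if there is none. The two instances give identical observations before $\tau$, so $\tau$ has the same distribution in both.

In the alternative, every stage $t<\tau$ with $x_t\le z$ has regret at least $\eta$. The event $\{t\le\tau\}$ is independent of $x_t$. Therefore

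$$R\ge\eta\big(z\,E\min\{\tau,T\}-1\big),$$

that is, $E\min\{\tau,T\}\le\eta S/z$. If $S/z\le T$, Markov's inequality gives $P(\tau\le S/z)\ge1-\eta$.

Now work in the null instance and sum over $u$. During the first $\lfloor S/z\rfloor$ stages, the expected number of non-default selections at traffic at most $z$ is at least $(1-\eta)K$. Taking $z=1$ shows that $S\ge(1-\eta)K$, so $\kappa=S/(\eta K)\ge3$.

During those same stages, the expected number of traffic values at most $z/\kappa$ is at most $S/\kappa=\eta K$. Hence at least $(1-2\eta)K$ non-default selections are expected to have traffic in $(z/\kappa,z]$.

Apply this with $z=\kappa^{-j}$ for $0\le j\le\lfloor\ln(T/S)/\ln\kappa\rfloor$. The resulting intervals are disjoint, and there are at least $\max\{1,\ln(T/S)/\ln\kappa\}$ of them. Each non-default selection has regret $A-\eta\ge(1-\eta)A$. Since $(1-\eta)(1-2\eta)\ge1-3\eta$, the lemma follows. □

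## Appendix D: Proof of Lemma 4

Let $\gamma=\eta/K$, $c_0=\eta$ and $c_u=(u-1)\gamma$ for $u\ge1$. Draw the $\theta_u$ independently and uniformly from the blocks $B_u=((u-1)/K,u/K]$. Let $R_u$ be the regret incurred at traffic in $B_u$, averaged over this prior. Since $\sum_uR_u\le R$, we can fix $u$ with $R_u\le R/K$.

Only using $u$ inside $B_u$ reveals anything about $\theta_u$. Given the past, $\theta_u$ is therefore uniform on an interval. Denote its length at stage $t$ by $w_t$, so that $w_1=1/K$.

Suppose that $x_t$ falls at relative position $s\in(0,1)$ in this interval. Selecting $u$ causes a violation with probability $s$, so its expected regret is at least $(1-\eta)As$. Any other selection loses at least $\gamma$ when $u$ is feasible, so its expected regret is at least $\gamma(1-s)$. Both quantities are at least $\gamma\min\{s,1-s\}$. Integrating over $s$ gives

$$R_u\ge\frac\gamma4\sum_{t=1}^TEw_t>0. \tag{12}$$

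Selecting $u$ at position $s$ lowers $\ln w_t$ in expectation by

$$-s\ln s-(1-s)\ln(1-s)\le s\ln(e/s).$$

Put $s_0=\eta/(2\sqrt{AK})$ and $\Lambda=\ln(e/s_0)$. For $s\ge s_0$, this decrease is at most $\Lambda/((1-\eta)A)$ times the expected regret of the stage. For $s<s_0$ it is at most $s_0\Lambda$, and such a position occurs with conditional probability $s_0w_t$. Using (12) and $4s_0^2/\gamma=\eta/A$,

$$E\ln\frac{w_1}{w_{T+1}}\le\frac{\Lambda R_u}{(1-\eta)A}+s_0^2\Lambda\sum_{t=1}^TEw_t\le\frac{\Lambda R_u}{(1-2\eta)A}\le\frac{\Lambda R}{(1-2\eta)AK}.$$

On the other hand, $w_t$ never increases, so (12) gives $Ew_{T+1}\le4R_u/(\gamma T)\le4R/(\eta T)$. By Jensen's inequality,

$$E\ln\frac{w_1}{w_{T+1}}\ge\ln\frac{\eta T}{4KR}.$$

Comparing the last two displays proves the lemma. □
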